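\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\smax}{\overline{s}}
\newcommand{\smin}{\underline{s}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Sliding-Window Previews: Every Aspect Ratio, but Not Every Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The STOne transform provides a stream of single-pixel measurements in which any $n^2$ consecutive readings give an $n\times n$ preview, as long as $n$ is a power of two. We ask which other collections of resolutions one stream can serve. For nested resolutions along any number of axes, uniformly conditioned previews exist if and only if the side lengths on each axis grow at least geometrically. In particular, one stream serves all dyadic aspect ratios in any dimension with no oversampling. On the other hand, two nested previews whose sizes differ by a fraction $\epsilon$ force a condition number of order $\log(1/\epsilon)$, and this is sharp. A full octave of such previews forces a condition number of order at least $\epsilon^{-0.236}$. These lower bounds hold for arbitrary linear measurements.
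\end{abstract}

\section{Introduction}

A single-pixel camera produces a stream of numbers with no natural division into frames. The viewer would like to decide afterwards how many readings to spend on a picture: a few when the scene moves quickly, and many when it is still. The STOne transform of Goldstein, Xu, Kelly and Baraniuk \cite{GXKB} offers this choice. Any window of $n^2$ consecutive readings gives an $n\times n$ preview through an orthogonal transform.

The choice is limited in two ways. The preview must be square, although a video or spectral cube may call for different resolutions on different axes. Also, its side must be a power of two, so the available exposure times are a factor of four apart. Are these limits features of one Kronecker product, or would any stream have them?

We show that the first limit can be removed. One stream gives previews on all grids $2^{a_1}\times\cdots\times2^{a_d}$, from any window with exactly one reading per cell, with a condition number depending only on $d$. The same holds for any side lengths that grow at least geometrically.

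The second limit can be relaxed but not removed, because geometric growth is necessary. If a stream serves nested $n\times n$ previews for every $n$, then its condition number is at least of order $n^{0.236}$ somewhere in every octave. The reason is geometric. An underdetermined preview can be completed in three ways: by using earlier readings, by using later readings, or by lowering the resolution. These give three subspaces that have no room to be mutually orthogonal, and the resulting loss recurs at every scale.

\subsection{Structure of this Paper}
Section II sets up the problem and reviews earlier work. Section III classifies orthogonal previews and constructs stable streams. Section IV treats two nearby resolutions and completes the classification of stable previews. Section V proves the power law. Section VI gives applications, including a realization by $\pm1$ mirror patterns.

\section{Background}

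\subsection{Streams and Previews}
A \emph{stream} is a sequence $\phi_1,\phi_2,\dots$ of linear functionals on an inner product space of images. Scalars are complex unless stated otherwise, so our lower bounds also cover real streams. A \emph{window} is an interval of indices.

Let $V$ be an $m$-dimensional space of low-resolution images. A preview is found by inverting the \emph{window matrix} $x\mapsto(\phi_t(x))_{t\in I}$ on $V$, where $|I|=m$. Let $\smax(V)$ and $\smin(V)$ be the supremum and infimum of the singular values of these matrices over all windows of length $m$. The condition number of the preview is
$$\kappa(V)=\smax(V)/\smin(V),$$
with $\kappa(V)=\infty$ if $\smin(V)=0$. Theorem 2 and Algorithm 2 of \cite{GXKB} give $\kappa=1$ on every square dyadic grid.

\subsection{Ladders of Resolutions}
A \emph{ladder} is a finite or infinite chain $E_0\subsetneq E_1\subsetneq\cdots$ of nonzero finite-dimensional spaces, called \emph{rungs}. Successively refined pixel grids, wavelet spaces and low-pass cosine spaces are examples. The \emph{ratio} of the ladder is $\inf_j\dim E_{j+1}/\dim E_j$. The ladder is \emph{lacunary} if its ratio exceeds $1$.

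Given a ladder on each of $d$ axes, the \emph{product family} consists of the spaces
$$V_a=E^1_{a_1}\otimes\cdots\otimes E^d_{a_d},\qquad m_a=\dim V_a .$$
Indices are ordered coordinatewise, with minimum $a\wedge b$ and maximum $a\vee b$. Taking orthogonal differences on each axis gives $V_a=\bigoplus_{a'\le a}W_{a'}$. We put $w_a=\dim W_a$. Up to isometry, the family depends only on the dimensions of the rungs.

Suppose we interleave $r$ copies of a stream, acting on $r$ orthogonal copies of the image space. The window matrices become block diagonal. Thus \emph{interleaving} multiplies all dimensions by $r$ and preserves all condition numbers.

\subsection{Previous Work on Nested Sampling}
Previews at one fixed resolution appear in CS-MUVI \cite{SSB}, and spatially varying resolution is used in \cite{Phil}. For point samples, the problem of serving all aspect ratios leads to nets and Halton sequences \cite{Nied}. For $k\ge2$, a set with exactly one point in each dyadic box of volume $2^{-k}$ exists only when $d\le3$. Temlyakov \cite{Tem} uses nets to sample trigonometric polynomials of all dyadic aspect ratios in any dimension, with oversampling by a factor $C(d)$. By multiplexing, we remove the oversampling and also obtain every size and every window.

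Exponential streams lead to Vandermonde matrices. Their conditioning is governed by the theorems of Kadec and Avdonin \cite{Young,Avd} and by finite analogues \cite{CZ,YT}. Lemma \ref{lem:vand} below is a criterion of this classical type. Nested exponential bases for intervals are constructed in \cite{PRW}. Our task is to keep the bounds uniform over an infinite partially ordered family.

C\'ordova, Gautschi and Ruscheweyh \cite{CGR} showed that the first $m$ van der Corput points on the unit circle give a Vandermonde matrix with condition number at most $\sqrt{2m}$. In our terms, one stream serves every dimension $m$ with $\kappa\le\sqrt{2m}$. The closest negative result we know is Beck's theorem \cite{Beck} that $\max_{m\le M}\max_{|z|=1}\prod_{k\le m}|z-z_k|$ grows at least like a small power of $M$ for any points $z_k$ on the circle. We know of no earlier lower bound for general streams. The idea of accumulating a fixed loss over many scales goes back to Roth \cite{Roth}.

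\section{Multi-Resolution Streams: Every Aspect Ratio}

Write $e(x)=e^{2\pi ix}$. Choose an orthonormal basis of each $W_a$, and label it by a set $Y_a\subset\mathbb R/\mathbb Z$ of $w_a$ \emph{nodes}. We let $\phi_t$ take the value $e(tx)$ on the basis vector labeled $x$. Up to a diagonal unitary factor, every window matrix on $V_a$ is then the Vandermonde matrix of $X_a=\bigcup_{a'\le a}Y_{a'}$, namely $(e(tx))_{0\le t<m_a,\,x\in X_a}$.

\subsection{Orthogonal Previews}
We first show that exact orthogonality is very restrictive.

\begin{theorem}\label{thm:orth}
A product family has a stream with $\kappa(V_a)=1$ for all $a$ if and only if $\gcd(m_a,m_b)=m_{a\wedge b}$ for all $a,b$.
\end{theorem}
\begin{IEEEproof}
Suppose such a stream exists. The restrictions of the $\phi_t$ to $V_a$ have equal nonzero norms, and any $m_a$ consecutive ones are orthogonal. Hence $\phi_{t+m_a}$ is a unimodular multiple of $\phi_t$ on $V_a$, and two restrictions are parallel only if their indices agree modulo $m_a$.

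Multiply the $\phi_t$ by phases so that they have period $m_0$ on the smallest space $V_0$. Restricting from $V_a$ to $V_0$ shows that $m_0$ divides $m_a$, and then that all the multiples equal $1$. Thus $x\mapsto(\phi_t(x))_t$ maps $V_a$ bijectively onto the $m_a$-periodic sequences. This map is injective on $V_{a\vee b}$, and $V_a\cap V_b=V_{a\wedge b}$. Comparing dimensions gives the condition.

Conversely, the condition says that the groups $X_a=m_a^{-1}\mathbb Z/\mathbb Z$ satisfy $X_a\cap X_b=X_{a\wedge b}$. Each of their elements lies in a least $X_a$, and we put it in $Y_a$. By induction $|Y_a|=w_a$, and each Vandermonde matrix is a Fourier matrix.
\end{IEEEproof}

Divisibility chains pass this test, as do coprime bases on different axes, the pattern of Halton sequences. The grids $2\times4$ and $4\times2$ fail it. We therefore ask only for bounded condition numbers.

\subsection{Balanced Sets of Nodes}
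Call a set of $n$ points in $(0,1)$ \emph{$K$-balanced} if it can be listed, in some order, as
$$x_j=(j-\tfrac12+\varepsilon_j)/n,\qquad |\varepsilon_1+\cdots+\varepsilon_j|\le K\quad(1\le j\le n).$$
Since $|\varepsilon_j|\le2K$, such a set has at most $n\ell+4K+1$ points in an interval of length $\ell$.

\begin{lemma}\label{lem:vand}
Let $X$ consist of $m$ points that are $\delta/m$-separated in $\mathbb R/\mathbb Z$. Suppose $X$ is a disjoint union of $K$-balanced sets, each with at least $\eta m$ points. Then the singular values of its Vandermonde matrix lie in $[c\sqrt m,C\sqrt m]$, where $c,C>0$ depend only on $\delta,K,\eta$.
\end{lemma}
\begin{IEEEproof}
By the large sieve \cite{MV}, the matrix $(e(tx))$ with $t$ in any $m$ consecutive integers has squared norm at most $m+m/\delta$. This is the upper bound.

Put $\rho=e^{-1/m}$, $z_x=e(x)$, $P(z)=\prod_{x\in X}(1-\bar z_xz)$ and $L(y)=\log|1-\rho e(y)|$. With $\|y\|$ the distance to $\mathbb Z$, we have
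$$|L'|\le Cm,\qquad |L''(y)|\le\frac{C}{m^{-2}+\|y\|^2},\qquad \int_0^1|L''|\le Cm .$$
Take one of the balanced sets, and put $y_j=(j-\frac12)/n$. Taylor's formula gives
$$\sum_jL(y-x_j)=\log|1+\rho^ne(ny)|-\frac1n\sum_j\varepsilon_jL'(y-y_j)+O(1).$$
The logarithm is bounded because $\rho^n\le e^{-\eta}$. The next term is $O(Km/n)$ by summation by parts. Hence $|P|\asymp1$ on $|z|=\rho$.

For $|\zeta|=1$ we have $|1-\rho\zeta|^2\le m^{-2}+|1-\zeta|^2$. Separation gives $\sum_{x'\ne x}m^{-2}|z_x-z_{x'}|^{-2}\le C$. Comparing the products factor by factor, we obtain
\begin{equation}\label{deriv}
|P'(z_x)|\ge cm\,|P(\rho z_x)| .
\end{equation}
For a polynomial $g=\sum_{t<m}g_tz^t$, Lagrange interpolation reads
\begin{equation}\label{lagr}
\frac{g(z)}{P(z)}=\sum_{x\in X}\frac{g(z_x)}{P'(z_x)(z-z_x)} .
\end{equation}
Expand in powers of $z$ and apply Parseval's identity on $|z|=\rho$. The large sieve, applied to successive blocks of $m$ values of $t$, then gives
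$$\sum_t|g_t|^2\le C\sum_{t\ge0}\rho^{2t}\Big|\sum_x\frac{g(z_x)}{P'(z_x)}\bar z_x^{\,t+1}\Big|^2\le\frac Cm\sum_x|g(z_x)|^2 .$$
This is the lower bound.
\end{IEEEproof}

Note that \eqref{deriv} and \eqref{lagr} use only the separation of the nodes.

\subsection{Design of the Nodes}
A node chosen for one grid is inherited by all finer grids. We make room for it by treating it as a displaced lattice point, and then cancel the displacement with new nodes. This requires inherited nodes to be sparse, so we handle the indices in separate residue classes.

\begin{theorem}\label{thm:build}
Suppose each of the $d$ ladders has ratio at least $q>1$. There is a stream such that, for every $a$, all window matrices on $V_a$ have singular values in $[c\sqrt{m_a},C\sqrt{m_a}]$. The constants $c,C>0$ depend only on $q$ and $d$. For real spaces, the stream can be taken real if all rungs of the first ladder have even dimension.
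\end{theorem}
\begin{IEEEproof}
We may assume $q\le2$. Extend finite ladders by doubling, and repeatedly insert a rung of dimension $2n$ whenever dimension $n$ is followed by one above $4n$. All successive ratios now lie in $[q,4]$. With $\eta=(1-1/q)^d$ we have $w_a\ge\eta m_a$.

Let $R$ be a large integer and $\delta\le\frac14$ a small number, both fixed below. Let $Z_a$ be the union of the $Y_{a'}$ with $a'\le a$ and $a'\equiv a\pmod R$. Then $X_a$ is the disjoint union of the at most $R^d$ sets $Z_{a'}$ with $a_i-R<a'_i\le a_i$ for all $i$. We choose the sets $Y_a\subset(0,1)$ in order of increasing $m_a$, breaking ties arbitrarily, so that:
\begin{enumerate}
\item $Z_a$ is $K$-balanced, with $K=6d^2$;
\item nodes of distinct basis vectors of $W_a$ and $W_{a'}$ are at least $\delta/m_{a\vee a'}$ apart, including when $a=a'$;
\item $Y_a$ has distance at least $1/(4m_a)$ from $0$ and $1$.
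\end{enumerate}

\emph{Balancing.} Consider the step for $a$. Let $n$ be the required size of $Z_a$, so $\eta m_a\le n\le m_a$. Its $n-w_a$ old points form the union of the sets $Z_{a-R\mathbf e_i}$ with $a_i\ge R$. By property 2, each of these sets is $\delta q^R\eta/n$-separated. We will arrange that
\begin{equation}\label{Rlarge}
\delta q^R\eta\ge18d^2 .
\end{equation}
Divide $(0,1)$ into $n$ equal cells, and group them into blocks of at least $9d^2$ and fewer than $18d^2$ consecutive cells. If $n<9d^2$, use one block; in this case \eqref{Rlarge} shows that there are no old points.

Each block contains at most $d$ old points. Assign each of them to the nearest unused cell of its block. Its displacement $\varepsilon_j$ from the center of that cell, in units of $1/n$, is at most $d$ in size.

Now treat the blocks from left to right, keeping a running total of displacements. In each block, first add the displacements of the old points. Then put a new point in each unused cell, with $\frac18\le|\varepsilon_j|\le\frac14$ and sign opposite to the running total (either sign if the total is zero). A block with old points has at least $8d^2$ unused cells. So the total is at most $\frac14$ in size at the end of every block.

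In cell order, all partial sums are therefore at most $\frac14+d^2+\frac{18}4d^2\le K$ in size. The $w_a$ new points form $Y_a$. They satisfy properties 1 and 3, and they are at least $1/(2n)$ apart.

\emph{Separation.} Each new point may be placed anywhere in an interval $J$ of length $1/(8n)$. We bound the part of $J$ that property 2 forbids.

Fix $b\ge a$, and let $k$ be the least integer with $q^k>m_b/m_a$. For an earlier index $a'$ with $a\vee a'=b$, put $a^*_i=\max(a'_i,b_i-k)$. Either $a^*=a'$, or some $a_i^*$ equals $b_i-k$ and $m_{a^*}\le q^{-k}m_b<m_a$. In both cases $a^*$ has already been treated, and $Y_{a'}\subset X_{a^*}$.

There are at most $(k+1)^d$ possible $a^*$. Hence all these sets $Y_{a'}$ are covered by $(k+1)^dR^d$ balanced sets of size at most $m_a$. Each balanced set has at most $\eta^{-1}+4K+1$ points within $\delta/m_b$ of $J$. The forbidden length is thus at most
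$$\frac{C\delta R^d}{m_a}\sum_{b\ge a}\frac{m_a}{m_b}\Big(2+\log_q\frac{m_b}{m_a}\Big)^d\le\frac{C_1\delta R^d}{m_a}.$$
The series converges because $m_b/m_a\ge q^{\sum_i(b_i-a_i)}$, and $C_1\ge1$ depends only on $q,d$. Take $\delta=1/(16C_1R^d)$, so that at most half of $J$ is forbidden. Then take $R$ large enough for \eqref{Rlarge}. This completes the induction.

By properties 2 and 3, $X_a$ is $\delta/m_a$-separated on the circle. Each of its balanced pieces has at least $\eta4^{-dR}m_a$ points. Lemma \ref{lem:vand} now applies.

\emph{Real streams.} Run the construction with the dimensions of the first ladder halved, and replace each node $x$ by the pair $x/2$, $1-x/2$. The list of displacements is followed by its negative in reverse order, so balance is preserved. Property 3 preserves separation. A unitary change of basis turns each pair of columns into $\sqrt2\cos\pi tx$ and $\sqrt2\sin\pi tx$.
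\end{IEEEproof}

\section{Analysis of Two Nearby Previews}

We now turn to arbitrary streams. Two nested previews give an invertible block matrix $B=\left(\begin{smallmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{smallmatrix}\right)$ with $B_{11}$ invertible. With $\Sigma=B_{22}-B_{21}B_{11}^{-1}B_{12}$, block inversion reads
\begin{equation}\label{schur}
B^{-1}-\begin{pmatrix}B_{11}^{-1}&0\\0&0\end{pmatrix}=F\Sigma^{-1}G,\qquad
F=\begin{pmatrix}-B_{11}^{-1}B_{12}\\ \mathrm I\end{pmatrix},\quad
G=\begin{pmatrix}-B_{21}B_{11}^{-1}&\mathrm I\end{pmatrix}.
\end{equation}
Sliding this identity along the stream factors a triangular matrix. The logarithm below is the familiar cost of triangular truncation \cite{KP}. The matching example is a finite form of the classical extremal for Kadec's theorem \cite{Young}.

\begin{theorem}\label{thm:two}
Let $V\subset V'$ have dimensions $m$ and $m+r$, with $1\le r\le m/2$. Every stream satisfies
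$$\max\{\kappa(V),\kappa(V')\}\ge\tfrac1{18}\log\lfloor m/r\rfloor .$$
If $r$ divides $m$, some stream has both condition numbers at most $C\log(m/r)$, with $C$ absolute.
\end{theorem}
\begin{IEEEproof}
Let $\kappa<\infty$ be the maximum. Use an orthonormal basis whose first $m$ vectors span $V$. Scale so that $\smax(V)=1$, and then divide the last $r$ columns by $\smax(V')\ge1$. Every window matrix $B$ of size $m+r$ now satisfies
$$\|B\|\le\sqrt3,\qquad\|B_{12}\|\le1,\qquad\|B^{-1}\|\le\kappa,\qquad\|B_{11}^{-1}\|\le\kappa .$$

Let $n=\lfloor m/r\rfloor$, and let $A$ consist of the first $m+nr$ rows, so $\|A\|\le\sqrt6$. For $1\le j\le n$, let $B_j$ consist of rows $(j-1)r+1,\dots,jr+m$. Define $F_j$ by \eqref{schur}, and let $R_j=\Sigma_j^{-1}G_j$ be the last $r$ rows of $B_j^{-1}$. Put $D_j=(F_j^*F_j)^{1/2}$. Its eigenvalues lie in $[1,2\kappa]$, and
$$\|D_jR_j\|=\|F_jR_j\|\le2\kappa .$$

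The matrix $AF_k$ vanishes in rows $(k-1)r+1,\dots,(k-1)r+m$. Let $U_k$ be $AF_kD_k^{-1}$ with its first $(k-1)r$ rows also set to zero. Then $\|U_k\|\le\sqrt6$. Extend $R_j$ by zero outside its window. Since $R_jB_jF_k=\mathrm I$, we have
$$D_jR_jU_k=\begin{cases}D_jD_k^{-1},&j\ge k,\\0,&j<k.\end{cases}$$
The matrix with entries $1/(j-k)$ off the diagonal and zero on it has norm at most $\pi$, by Hilbert's inequality. Applying this with Frobenius norms gives
$$\sum_{j>k}\frac{\tr(D_jD_k^{-1})}{j-k}\le2\sqrt6\,\pi\kappa nr\le16\kappa nr .$$

Put $\lambda_j=r^{-1}\log\det D_j\in[0,\log2\kappa]$. The eigenvalues of $D_jD_k^{-1}$ are positive, so $x\ge1+\log x$ shows that its trace is at least $r(1+\lambda_j-\lambda_k)$. For fixed $h=j-k$, the differences $\lambda_j-\lambda_k$ telescope to at least $-h\log2\kappa$. The left side is therefore at least $nr(\log n-1-\log2\kappa)$. Since $1+\log2\kappa\le2\kappa$, we get $18\kappa\ge\log n$.

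For the upper bound, interleaving reduces us to $r=1$. Put $h=1/(m+\frac12)$. Use the nodes $x_k=(k-\frac14)h$, $1\le k\le m$, for $V$, and add $x_0=0$ for $V'$. We keep the notation of Lemma \ref{lem:vand}. The intervals of length $h$ centered at $x_1,\dots,x_m$ tile $[h/4,1-h/4]$. Since $\int_0^1L=0$, the midpoint rule gives
$$\sum_{k=1}^mL(y-x_k)=-\frac1h\int_{-h/4}^{h/4}L(y-x)\,dx+O(1)=-\tfrac12L(y)+O(1).$$
Thus $|P(\rho e(y))|\asymp(m^{-1}+\|y\|)^{\mp1/2}$ for the two node sets.

Write $\langle j\rangle=1+\operatorname{dist}(j,(m+1)\mathbb Z)$. By \eqref{deriv} and \eqref{lagr}, the values $g(\rho e(j/(m+1)))$, $0\le j\le m$, are obtained from the values of $g$ at the nodes by a matrix with entries at most
$$C\,(\langle j\rangle/\langle k\rangle)^{\mp1/2}\big/\langle j-k\rangle$$
in size. Schur's test with weights $\langle j\rangle^{-1/2}$ bounds its norm by $C\log m$. The discrete Parseval identity gives $\smin\ge c\sqrt m/\log m$, and the large sieve gives $\smax\le C\sqrt m$.
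\end{IEEEproof}

Apply Theorem \ref{thm:two} to the pairs $V_a\subset V_{a+\mathbf e_i}$. Together with Theorem \ref{thm:build}, this gives the classification.

\begin{corollary}
A product family has a stream with $\sup_a\kappa(V_a)<\infty$ if and only if each of its ladders is lacunary.
\end{corollary}

\section{A Power Law for Closely Spaced Previews}

\subsection{Three Subspaces}
For subspaces with $X\cap Y=0$ and orthogonal projections $P_X,P_Y$, put
$$\D(X,Y)=-\log\det(\mathrm I-P_XP_YP_X).$$
This is symmetric, and it does not decrease when either subspace is enlarged. If the columns of $x$ and $y$ are bases of $X$ and $Y$, then
\begin{equation}\label{gram}
\D(X,Y)=\log\det x^*x+\log\det y^*y-\log\det\big((x\ y)^*(x\ y)\big).
\end{equation}
The next lemma comes from the determinant form of the geometric Brascamp--Lieb inequality \cite{Ball,Barthe}, for three lines at $120^\circ$.

\begin{lemma}\label{lem:three}
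Suppose $X,Y,Z$ have pairwise trivial intersections, and $\dim X+\dim Y+\dim Z\ge\dim(X+Y+Z)+k$. Then
$$\D(X,Y)+\D(Y,Z)+\D(Z,X)\ge3k\log\tfrac43 .$$
\end{lemma}
\begin{IEEEproof}
Take $k$ independent vectors in the kernel of the sum map on $X\oplus Y\oplus Z$. They give $k$-column matrices $x,y,z$ with $x+y+z=0$. Since the intersections are trivial, any two of these matrices have $2k$ independent columns. By monotonicity, we may replace $X,Y,Z$ by their column spaces.

Let $\ell_1,\ell_2,\ell_3\in\mathbb R^2$ be unit vectors with sum zero, and put $J_i=\ell_i\otimes\mathrm I_k$. There is an injective $N$ with $NJ_1=x$, $NJ_2=y$ and $NJ_3=z$. Put $\Theta=N^*N$. Each pair has Gram determinant $(3/4)^k\det\Theta$, so by \eqref{gram} our sum equals
$$3k\log\tfrac43+2\sum_i\log\det J_i^*\Theta J_i-3\log\det\Theta .$$
Jensen's inequality, in an eigenbasis of $J_i^*\Theta J_i$, gives $\log\det J_i^*\Theta J_i\ge\tr J_i^*(\log\Theta)J_i$. Since $\sum_iJ_iJ_i^*=\frac32\mathrm I$, the lemma follows.
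\end{IEEEproof}

\subsection{Accumulating the Loss}
Our exponent is
$$\beta=\frac{4\log(4/3)}{11\log11-12\log6}=0.23601\ldots$$

\begin{theorem}\label{thm:power}
Let $M\ge2r$ be positive integers. Suppose that any $r$ consecutive integers in $[M,2M]$ include the dimension of a rung of a given ladder. Then for every stream, some rung $V$ with $M\le\dim V\le2M$ satisfies
$$\kappa(V)\ge c\,\frac{(M/r)^\beta}{\log(M/r)},$$
where $c>0$ is absolute.
\end{theorem}
\begin{IEEEproof}
Let $\kappa$ be the largest condition number of these rungs, and put $\Lambda=\log(M/r)$. We may assume that $\Lambda$ is large and $\kappa\le M/r$. Identify each rung with its dimension. In an orthonormal basis adapted to the ladder, let $A(I,m)$ be the matrix formed by the rows in $I$ and the first $m$ columns.

\emph{Step 1: normalization.} For rungs $\mu\le\mu'$ in $[M,2M]$, two windows of length $\mu$ cover one of length $\mu'$. Hence
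$$\smax(\mu)\le\smax(\mu')\le\kappa\,\smin(\mu')\le\sqrt2\,\kappa\,\smax(\mu).$$
Split $[M,2M]$ into $\lceil3\Lambda\rceil$ equal parts. On the rungs of some part, $\smax$ varies by a factor at most $2$. Let $Q$ be the interval of integers from its first rung to its last, so $|Q|\ge M/(4\Lambda)$. Scale so that $\smax=1$ at the last rung.

Suppose $\ell,m\in Q$ have a rung between them, endpoints allowed, and $|I|=\ell$. By interlacing, all $\min(\ell,m)$ singular values of $A(I,m)$ lie in $[1/(2\kappa),1]$. Every matrix used below is of this kind. Take the logarithm of the product of the squared singular values, and average it over the position of $I$ using a Banach limit. Call this shift-invariant mean $H(\ell,m)$. Define
$$u(\ell,m)=H(\ell,m)-H(\ell+1,m)\quad(\ell<m),\qquad v(\ell,m)=H(\ell+1,m)-H(\ell,m)\quad(\ell\ge m).$$
Here $u$ is the mean of $-\log$ of the squared distance from a row to the span of the preceding $\ell$ rows. Likewise, $v$ is the mean of $\log(1+\sup_{x\ne0}|\phi_t(x)|^2/\|A(I,m)x\|^2)$, where $I$ is the window of length $\ell$ preceding $t$. Both lie in $[0,2\log2\kappa]$, so they are $O(\Lambda)$. These descriptions also show that $u$ is nondecreasing in $\ell$ and nonincreasing in $m$. For $v$ the directions are reversed.

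Let $Q'$ be the middle third of $Q$. For $2r\le j\le|Q|/8$ put
$$f_j=\frac1{|Q'|}\sum_{m\in Q'}\big(u(m-j,m)+v(m+j-1,m)\big).$$
This sequence is nonnegative and nonincreasing. Shifting $Q'$ by $p$ changes the average of either term by $O(\Lambda p/|Q|)$.

\emph{Step 2: the loss at one scale.} Let $s$ be an integer with $2r\le s\le|Q|/100$, let $m\in Q'$, and take $|I|=m-11s$. The orthogonal complement of the rows of $A(I,m)$ has dimension $11s$. Project three families onto it: the $5s$ preceding rows, the $5s$ following rows, and the last $5s$ coordinate vectors. Call their spans $X,Y,Z$.

Adjoining coordinate vectors to a family has the same effect on its Gram determinant as deleting those coordinates. So Step 1 shows that $X,Y,Z$ have dimension $5s$ and pairwise trivial intersections. Lemma \ref{lem:three} applies with $k=4s$. By \eqref{gram}, the mean of $\D(X,Y)$ is
\begin{equation}\label{scale}
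2H(m-6s,m)-H(m-11s,m)-H(m-s,m)=\sum_{j=s+1}^{6s}u(m-j,m)-\sum_{j=6s+1}^{11s}u(m-j,m).
\end{equation}
The means of $\D(X,Z)$ and $\D(Y,Z)$ both equal
$$H(m-6s,m)+H(m-11s,m-5s)-H(m-11s,m)-H(m-6s,m-5s).$$
This is the right side of \eqref{scale} with $m$ replaced by $m-5s$ in the first sum.

Next take $|I|=m+11s$, and work in the orthogonal complement of the columns of $A(I,m)$ in $\mathbb C^I$. Project onto it the first $5s$ coordinate vectors, the last $5s$ coordinate vectors, and the next $5s$ columns. Lemma \ref{lem:three} again applies with $k=4s$. The mean for the first two subspaces is
$$2H(m+6s,m)-H(m+11s,m)-H(m+s,m)=\sum_{j=s+1}^{6s}v(m+j-1,m)-\sum_{j=6s+1}^{11s}v(m+j-1,m).$$
For the other two pairs, $m$ is replaced by $m+5s$ in the first sum.

Add the two inequalities from the lemma, divide by $3$, and average over $Q'$. We obtain
\begin{equation}\label{loss}
\sum_{j=s+1}^{6s}f_j-\sum_{j=6s+1}^{11s}f_j\ge8s\log\tfrac43-O(\Lambda s^2/|Q|).
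\end{equation}

\emph{Step 3: summing over scales.} Set $f_j=f_{2r}$ for $j<2r$, and let $\Psi(x)=\int_0^xf_{\lceil y\rceil}\,dy$. Then $\Psi$ is nondecreasing, while $\Psi(x)/x$ is nonincreasing and at most $f_{2r}$. The left side of \eqref{loss} is $2\Psi(6s)-\Psi(s)-\Psi(11s)$. In this form \eqref{loss} holds for real $s$, with an extra error $O(\Lambda)$.

Integrate against $ds/s^2$ from $s_0=r\Lambda$ to $s_1=|Q|/\Lambda$. The errors total $O(1)$, and we get
$$\Gamma(s_0)-\Gamma(s_1)\ge8\log\tfrac43\cdot\log\frac{s_1}{s_0}-O(1),\qquad
\Gamma(s)=11\int_{6s}^{11s}\frac{\Psi(x)}{x^2}dx-\int_s^{6s}\frac{\Psi(x)}{x^2}dx .$$
Comparing $\Psi(x)$ with $\Psi(6s)$ gives $\Gamma(s)\ge0$. Comparing $\Psi(x)/x$ with its value at $6s$ gives $\Gamma(s)\le(11\log11-12\log6)f_{2r}$. Hence
\begin{equation}\label{lower}
f_{2r}\ge2\beta\log\frac{M}{r\Lambda^3}-O(1).
\end{equation}

\emph{Step 4: comparison with $\kappa$.} For $m\in Q'$, choose rungs $\mu<\mu'$ in $[m,m+2r]$. For $\mu\le\ell<\mu'$, monotonicity gives $u(m,m+2r)\le u(\ell,\mu')$ and $v(m+2r-1,m)\le v(\ell,\mu)$. Summing over $\ell$,
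$$(\mu'-\mu)\big(u(m,m+2r)+v(m+2r-1,m)\big)\le H(\mu,\mu')+H(\mu',\mu)-H(\mu,\mu)-H(\mu',\mu').$$
Apply \eqref{schur} to a window matrix of size $\mu'$, with $B_{11}$ of size $\mu$. The right side above is the mean of
$$\log\frac{\det F^*F\,\det GG^*}{|\det\Sigma|^2}.$$
The fraction is the product of the squares of the $\mu'-\mu$ nonzero singular values of $F\Sigma^{-1}G$. By \eqref{schur} and Step 1, each singular value is at most $4\kappa$. Average over $Q'$, shifting by $2r$ in the $u$ term. This gives $f_{2r}\le2\log4\kappa+O(1)$. Since $3\beta<1$, the theorem follows from \eqref{lower}.
\end{IEEEproof}

A power is the right type of growth. Interleaving $r$ copies of the stream of \cite{CGR} serves all multiples of $r$ up to $2M$ with $\kappa\le2\sqrt{M/r}$.

A few extra readings do not restore stability either. Suppose every dimension $m\in[M,2M]$ is a rung, and define $\kappa$ using windows of length $m+r$. Steps 1--3 then apply to the tall matrices alone. With only the $v$ term in $f_j$, they give \eqref{lower} with $\beta$ in place of $2\beta$. Since $v\le2\log2\kappa$, we obtain $\kappa\ge c(M/r)^{\beta/2}/\log(M/r)$.

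\section{Applications}

\subsection{Square Previews of Every Size}
Let the $n\times n$ preview consist of the lowest $n\times n$ cosine modes, or use any other nested spaces of dimension $n^2$. Apply Theorem \ref{thm:power} with $M=N^2$ and $r=3N$, for $N\ge6$. For every stream, some $n\in[N,\sqrt2N]$ has $\kappa\ge cN^\beta/\log N$.

\subsection{Nested Vandermonde Matrices}
Take $r=1$ and an exponential stream. For any points $z_1,\dots,z_{2M}$ on the unit circle, one of the matrices $(z_k^t)_{0\le t<m,\,1\le k\le m}$ with $M\le m\le2M$ has condition number at least $cM^\beta/\log M$. Thus no choice of nodes can reduce the polynomial growth in \cite{CGR} to an exponent below $\beta$.

\subsection{Accuracy of the Previews}
The stream of Theorem \ref{thm:build} has a counterpart of the variance formula in \cite[Theorem 3]{GXKB}. Let an image $x$ lie in some $V_b$, and let $x'$ be its orthogonal projection on $V_a$. The preview $\hat x_I\in V_a$ from a window $I$ satisfies
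$$\|\hat x_I-x'\|^2\le\frac{C}{m_a}\sum_{t\in I}|\phi_t(x-x')|^2 .$$
The nodes are distinct, so the time average of the right side is $C\|x-x'\|^2$. In mean square, every preview is within a constant factor of the best approximation on its grid.

\subsection{Mirror Patterns}
A micromirror device requires patterns with entries $\pm1$. A logarithmic number of mirrors per cell is enough.

\begin{corollary}
Consider a finite product family of uniform pixel grids, with ratios at least $q>1$ and even side lengths on the first axis. Suppose the finest grid has $D$ cells, each made of $k\ge C\log D$ mirrors. Then a periodic stream of $\pm1$ patterns has $\kappa(V_a)\le C$ for all $a$, where $C$ depends only on $q,d$.
\end{corollary}
\begin{IEEEproof}
Start with the real stream of Theorem \ref{thm:build}. Round its nodes, in conjugate pairs, to multiples of $1/p$. Each Vandermonde matrix changes by $O(m_a^2/p)$ in norm. If $p$ is a large constant multiple of $D^2$, the singular value bounds persist, and the stream has period $p$.

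Give the basis vectors independent random signs. The value of $\phi_t$ on a normalized cell indicator is then a random signed sum whose squared coefficients total at most $2$. By Hoeffding's inequality, some choice of signs bounds all $pD$ values by a number $T=O(\sqrt{\log D})$.

Round these values independently and without bias to neighboring points of $(T/k)\{-k,-k+2,\dots,k\}$. Up to one common factor, the results are realized by $\pm1$ patterns. The errors are independent, centered and at most $2T/k$ in size.

Apply Hoeffding's inequality on $\frac14$-nets of the unit spheres of $V_a$ and $\mathbb R^I$, each with at most $9^{m_a}$ points. There are at most $pD$ pairs of a window and a grid. With positive probability, all their error matrices have norm $O((T/k)\sqrt{m_a+\log D})$. For $k\ge C\log D$, this is less than half the smallest singular value.
\end{IEEEproof}

\section{Conclusion}

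The square shape of the STOne previews is a design choice, but their geometric spacing is forced. A product family of nested resolutions has uniformly stable sliding-window previews exactly when every axis is lacunary. One close pair of resolutions costs a logarithm, and an octave of them costs a power.

We have not determined the optimal power, which lies between $0.236$ and $1/2$ when all dimensions are served. The classification does not cover families that are not nested along each axis, such as uniform grids of all side lengths. We also make no claim that the new streams share the fast orthogonal transform of STOne.

\begin{thebibliography}{99}
\bibitem{GXKB} T. Goldstein, L. Xu, K. F. Kelly, and R. Baraniuk, ``The STONE transform: Multi-resolution image enhancement and real-time compressive video,'' arXiv:1311.3405, 2013.
\bibitem{SSB} A. C. Sankaranarayanan, C. Studer, and R. G. Baraniuk, ``CS-MUVI: Video compressive sensing for spatial-multiplexing cameras,'' \emph{Proc. IEEE ICCP}, 2012.
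\bibitem{Phil} D. B. Phillips \emph{et al.}, ``Adaptive foveated single-pixel imaging with dynamic super-sampling,'' arXiv:1607.08236, 2016.
\bibitem{Nied} H. Niederreiter, \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, 1992.
\bibitem{Tem} V. N. Temlyakov, ``Universal discretization,'' arXiv:1708.08544, 2017.
\bibitem{Young} R. M. Young, \emph{An Introduction to Nonharmonic Fourier Series}. Academic Press, 1980.
\bibitem{Avd} S. A. Avdonin, ``On the question of Riesz bases of exponential functions in $L^2$,'' \emph{Vestnik Leningrad. Univ.}, no. 13, 1974.
\bibitem{CZ} C. K. Chui and L. Zhong, ``Polynomial interpolation and Marcinkiewicz--Zygmund inequalities on the unit circle,'' \emph{J. Math. Anal. Appl.}, vol. 233, 1999.
\bibitem{YT} A. Yu and A. Townsend, ``On the stability of unevenly spaced samples for interpolation and quadrature,'' arXiv:2202.04722, 2022.
\bibitem{PRW} G. Pfander, S. Revay, and D. Walnut, ``Exponential bases for partitions of intervals,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 68, 2024.
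\bibitem{CGR} A. C\'ordova, W. Gautschi, and S. Ruscheweyh, ``Vandermonde matrices on the circle: Spectral properties and conditioning,'' \emph{Numer. Math.}, vol. 57, 1990.
\bibitem{Beck} J. Beck, ``The modulus of polynomials with zeros on the unit circle: A problem of Erd\H{o}s,'' \emph{Ann. of Math.}, vol. 134, 1991.
\bibitem{Roth} K. F. Roth, ``On irregularities of distribution,'' \emph{Mathematika}, vol. 1, 1954.
\bibitem{MV} H. L. Montgomery and R. C. Vaughan, ``The large sieve,'' \emph{Mathematika}, vol. 20, 1973.
\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol. 34, 1970.
\bibitem{Ball} K. Ball, ``Volumes of sections of cubes and related problems,'' in \emph{Lecture Notes in Math.}, vol. 1376, Springer, 1989.
\bibitem{Barthe} F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol. 134, 1998.
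\end{thebibliography}

\end{document}
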